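# Batch Hessian Spectra Do Not Determine the Maximal Learning Rate of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Granziol, Zohren and Roberts predict the maximal learning rate of stochastic gradient descent (SGD), as a function of batch size, from the spectrum of the batch Hessian. We show that no refinement of such a spectral rule can hold for all convex problems. Given finitely many positive functions on a finite range of batch sizes, we construct noiseless least squares problems with three outputs whose almost-sure stability thresholds are exactly those functions. The problems share one empirical Hessian, and every batch, of every size, has the same Hessian eigenvalues in all of them. With one output, the spectra of all individual batches do determine stability. Their distributions over a finite range of batch sizes do not, and every function again occurs. These problems are large and their growth rates are small. For mean-square stability, with $N$ possibly non-convex samples and an empirical Hessian proportional to the identity, the spectra determine the threshold to within a factor $N-1$, which is optimal. All results concern quadratic losses and constant learning rates without momentum.

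**Keywords:** Learning Rate Scaling, Batch Hessian, Random Matrix Products, Lyapunov Exponents, Isospectrality

## 1. Introduction

Gradient descent on a strongly convex quadratic is stable exactly when its learning rate is below $2/\lambda_1$, where $\lambda_1$ is the largest Hessian eigenvalue. A stochastic optimiser instead meets a new batch Hessian at each step. Granziol, Zohren and Roberts (2022) compute the extremal eigenvalues of this matrix in a spiked random matrix model. They conclude that the maximal learning rate of SGD grows linearly with the batch size and then saturates.

One might hope to remove the model assumptions by describing the batch spectrum more accurately. We consider the limit of that programme, in which the eigenvalues of every batch are known exactly. For quadratic losses and plain SGD, we prove the following.

- **Every scaling law occurs.** For any $M$ and any $f:\{1,\dots,M\}\to(0,\infty)$, there is a linear regression problem on which SGD with batch size $B\le M$ converges almost surely below the learning rate $f(B)$ and diverges above it. Finitely many alternating stable and unstable intervals can also be prescribed for each $B$.
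- **The spectra do not reveal which law holds.** With three outputs, any finite list of such laws is realised by problems with the same empirical Hessian and the same eigenvalues batch by batch (Theorem 3).
- **With one output, only a statistical version survives.** Equal spectra batch by batch force equivalent dynamics. Equality in distribution for $B\le M$, together with equal $\lambda_1$ and equal Hessian variance, still permits any list of laws (Theorem 5).
- **Mean-square stability is not spectral either.** For $N$ possibly non-convex samples with a scalar empirical Hessian, the spectra leave a worst-case factor of exactly $N-1$ undetermined (Theorem 6).

Section 2 explains the question and its history, and Section 3 gives a small example. Section 4 sets up the framework, and Section 5 contains the main result. Sections 6 and 7 treat single-output regression and mean-square stability. Section 8 concludes. The lemma behind the constructions is proved in Appendix A.

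## 2. Motivation

Consider $N$ samples and $P$ parameters, with variance $\sigma^2$ per Hessian element. For a low-rank empirical Hessian with a well separated top eigenvalue, and semicircular fluctuations, Granziol et al. (2022) arrive at the rule

$$
\alpha_{\max}(B)\approx\frac{2}{\lambda_1(H_{batch})},\qquad 
\lambda_1(H_{batch})\approx\lambda_1+\frac{P\sigma^2}{\mathfrak b\,\lambda_1},\qquad 
\mathfrak b=\frac{B}{1-B/N}. \tag{1}
$$

The second relation concerns a sum of sample Hessians. The first concerns a long product of update matrices. We ask how much the eigenvalues of the sums can say about the product. Our examples lie outside the semicircular model, so they do not contradict the eigenvalue formula. They limit how far the passage from eigenvalues to learning rates can be generalised.

### 2.1 Practical Applicability

**Learning rates from curvature estimates.** Lanczos estimates of batch eigenvalues can be used to choose a learning rate. Theorem 3 shows that even exact eigenvalues cannot locate the almost-sure threshold to within a universal factor on all convex quadratics.

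**Transfer between batch sizes.** Without assumptions on the data, the almost-sure thresholds at finitely many batch sizes place no constraint on the threshold at another one.

Both are worst-case statements. Neither disputes the empirical success of linear scaling.

### 2.2 Related Work

**Mean-square stability.** Jain et al. (2018) and Ma, Bassily and Belkin (2018) obtain linear scaling followed by saturation for least squares. Following Wu, Ma and E (2018), Mulayoff and Michaeli (2024) find the exact mean-square threshold for convex samples and prove that it is non-decreasing in $B$. Dexter et al. (2024) use a coherence measure of the sample Hessians, and Andreyev and Beneventano (2024) use a directional batch curvature. These criteria involve eigenvectors. Our results show that information beyond eigenvalues is needed.

**Almost-sure stability.** Gürbüzbalaban et al. (2021) and Chemnitz and Engel (2024) study SGD through its Lyapunov exponent. The closest earlier results show that its sign can behave irregularly. Ziyin et al. (2023) find disconnected sets of stable learning rates. Gess and Heydecker (2026) give scalar examples in which single-sample and full-batch stability disagree in either direction. Meterez et al. (2026) note that the Lyapunov-stable region need not be monotone in learning rate or batch size. We pass from such examples to the exact realisation of every finite pattern, with the batch spectra held fixed.

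**Isospectral constructions.** The form of our main statement follows Greenbaum, Pták and Strakoš (1996), who showed that eigenvalues do not constrain the convergence curve of GMRES. The Clifford and arrow matrices that we use are standard determinantal representations of quadrics; see Netzer and Thom (2012). Section 6 uses a classical fact on principal minors (Engel and Schneider, 1980) and a finite difference identity familiar from the Prouhet–Tarry–Escott problem.

## 3. Illustration of the Key Result

For $z\in\mathbb R^2$, let

$$
C(z)=\begin{pmatrix}z_1&z_2\\ z_2&-z_1\end{pmatrix},\qquad 
A(z)=\begin{pmatrix}0&z_1&z_2\\ z_1&0&0\\ z_2&0&0\end{pmatrix},
$$

and define

$$
H^{\rm on}(h,z)=\big(hI_2+C(z)\big)\oplus(h),\qquad H^{\rm off}(h,z)=hI_3+A(z). \tag{2}
$$

Both matrices are linear in $(h,z)$, and both have eigenvalues $h$ and $h\pm|z|$. Two data sets built from the same pairs $(h_i,z_i)$ therefore have equal spectra on every batch.

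Their dynamics differ. Take four samples with $h=1$ and $z=\pm e_1,\pm e_2$, batch size one and learning rate $\alpha$.

- In the "on" version, a step multiplies $\mathbb E(w_1^2+w_2^2)$ by $(1-\alpha)^2+\alpha^2$.
- In the "off" version, a step multiplies $\mathbb E(\sqrt2\,w_1^2+w_2^2+w_3^2)$ by $(1-\alpha)^2+\alpha^2/\sqrt2$.

The mean-square thresholds are thus $1$ and $4-2\sqrt2$.

We use (2) as a switch that the spectra cannot detect. The "on" version has a decoupled coordinate with curvatures $h_i$. We make this coordinate unstable, within a given range, at just one batch size and on one short interval of learning rates. The "off" version stays stable throughout that range. Many such switches together produce any desired pattern.

## 4. Random Matrix Product Approach to the Batch Hessian

A *problem* is a list $H_1,\dots,H_N$ of real symmetric $P\times P$ matrices, with sample losses $\frac12w^TH_iw$. It is a *least squares problem with $r$ outputs* if $H_i=X_i^TX_i$ with $X_i\in\mathbb R^{r\times P}$. This is noiseless regression with the solution moved to the origin. Write

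$$
H_S=\frac1{|S|}\sum_{i\in S}H_i,\qquad H_{emp}=\frac1N\sum_{i=1}^NH_i,\qquad 
\sigma^2=\frac1{NP^2}\sum_{i=1}^N\|H_i-H_{emp}\|_F^2 .
$$

SGD draws independent uniform $B$-subsets $S_t$ and sets $w_t=(I-\alpha H_{S_t})w_{t-1}$. By Furstenberg and Kesten (1960), the *exponent*

$$
\gamma(B,\alpha)=\lim_{t\to\infty}\frac1t\log\big\|(I-\alpha H_{S_t})\cdots(I-\alpha H_{S_1})\big\|\in[-\infty,\infty)
$$

exists almost surely and is deterministic. If $\gamma<0$, then almost surely the iterates converge exponentially from every initial point. If $\gamma>0$, then almost surely they diverge exponentially from Lebesgue-almost every initial point.

The exponent of a block-diagonal problem is the largest exponent of its blocks. For a scalar problem, meaning $P=1$, it equals $\mathbb E\log|1-\alpha H_S|$.

**Definition 1.** Two problems with the same $N$ and $P$ are *twins* if they have the same $H_{emp}$ and, for every $\zeta\in\mathbb R^N$, the matrices $\sum_i\zeta_iH_i$ and $\sum_i\zeta_iH_i'$ have the same eigenvalues with multiplicity.

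In particular, twins have the same spectrum on every batch and the same $\sigma^2$.

**Definition 2.** A *diagram of length $M$* is a list $U_1,\dots,U_M$ of subsets of $(0,\infty)$. Each is a finite union of open intervals, is bounded away from zero and contains a half-line. A problem *realises* the diagram if, for every $B\le M$, the exponent $\gamma(B,\alpha)$ is positive on $U_B$, zero on its boundary and negative for all other $\alpha>0$.

The choice $U_B=(f(B),\infty)$ says that the maximal learning rate is exactly $f(B)$.

The conditions at zero and infinity are necessary for any non-zero least squares problem. For $\alpha\le2/\max_i\|H_i\|$, all update matrices have norm at most one. As $\alpha\to\infty$, we have $\gamma\ge P^{-1}\mathbb E\log|\det(I-\alpha H_S)|\to\infty$.

## 5. Main Result

**Theorem 3.** *Let $U^1,\dots,U^J$ be diagrams of length $M$. For some $N\ge M$ and $P$, there are $J$ least squares problems with three outputs, any two of which are twins, such that the $j$-th realises $U^j$. Their common empirical Hessian is positive definite.*

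For example, one table of batch spectra is simultaneously compatible with the maximal learning rates $B$, $\sqrt B$, $B^2$, $1/B$ and $2+(-1)^B$ on $1\le B\le M$.

The proof uses the following lemma, proved in Appendix A. For an interval $\mathcal I=(\eta_-,\eta_+)$, write $|\mathcal I|=\log(\eta_+/\eta_-)$ for its logarithmic length.

**Lemma 4.** *Let $M\ge3$, $1\le B_0\le M$ and $R,W\ge2$. There are $\phi,c\in(0,1)$ such that, for every large enough $N$, one can find*

- *pairs $(h_i,z_i)\in\mathbb R\times\mathbb R^2$, $i\le N$, at most $\phi N$ of them non-zero, with $|z_i|\le h_i\le5$ and $\sum_iz_i=0$;*
- *an open interval $\mathcal I\subset(1/2,2)$ with $W\phi\le|\mathcal I|\le1/W$;*
- *a positive integer $n\le\phi N$,*

*such that the following hold whenever $B\le M$ and $0<\eta:=\alpha/B\le R$.*

*(a) The exponent of the scalar problem $(h_i)$ is positive if $B=B_0$ and $\eta\in\mathcal I$. It is zero if $B=B_0$ and $\eta$ is an endpoint of $\mathcal I$. Otherwise it is negative.*

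*(b) The problems $(h_iI_2+C(z_i))$ and $(h_iI_3+A(z_i))$ have negative exponents.*

*(c) For $1\le k\le M+1$, the scalar problem obtained by changing $kn$ of the zero $h_i$ to $c$ has a negative exponent.*

We now deduce the theorem.

**Proof of Theorem 3.** By extending the diagrams, assume $M\ge3$. Choose $0<\alpha_-<\alpha_+$ such that

$$[\alpha_+,\infty)\subset U_B^j\subset(\alpha_-,\infty)\quad\text{for all }j,B.$$

Call each component of $U^j_B\cap(0,2M\alpha_+)$ a *target* with label $(j,B)$. Let $L$ be the sum of the logarithmic lengths of all targets, and $L_{\min}$ the smallest of them. Apply Lemma 4 for each $B_0\le M$, with a common large $N$ and

$$R=2M\alpha_+/\alpha_-,\qquad W\ge\max(2,\,4L,\,1/L_{\min}).$$

*Covering the targets.* Multiplying all pairs by $\tau>0$ replaces $\eta$ by $\tau\alpha/B$. The unstable interval becomes $\alpha\in(B_0/\tau)\mathcal I$.

Consider a target with label $(j,B_0)$ and logarithmic length $l$. Since $l\ge|\mathcal I|$, it is exactly the union of $\lfloor l/|\mathcal I|\rfloor+1\le2l/|\mathcal I|$ such dilates. To see this, align the first and last dilates with its endpoints and space the others equally on the logarithmic scale. Consecutive dilates then overlap.

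For each dilate, take the corresponding rescaled list of pairs and call it a *cell* with label $(j,B_0)$. The dilate lies above $\alpha_-$ and $\mathcal I\subset(1/2,2)$, so $\tau\le2M/\alpha_-$. Hence Lemma 4 applies to every cell for all $\alpha<\alpha_+$ and $B\le M$.

*Allocating the samples.* The cells of one target contain at most $2l\phi N/|\mathcal I|\le2lN/W$ non-zero pairs. All cells together therefore contain at most $N/2$. Permuting the indices of a cell does not change its exponents, so we may assume that each index is non-zero in at most one cell.

Give each cell three coordinates of its own. In problem $j$, use $H^{\rm on}$ for cells whose label begins with $j$, and $H^{\rm off}$ for all other cells. Give every unused sample the curvature $2/\alpha_+$ on one further common coordinate.

Each sample Hessian is positive semi-definite of rank at most three, so these are least squares problems with three outputs. By (2), all linear combinations have the same spectra in the $J$ problems. Since $\sum_iz_i=0$ in each cell, the problems share a positive diagonal $H_{emp}$. They are therefore twins.

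*The signs.* On the last coordinate, a batch containing $k$ of the unused samples acts by the factor $1-2\alpha k/(B\alpha_+)$. For $k\ge1$, its modulus is below one if $\alpha<\alpha_+$ and above one if $\alpha>M\alpha_+$. The exponent of this coordinate is accordingly negative in the first case and positive in the second.

Fix problem $j$ and $B\le M$. If $\alpha<\alpha_+$, Lemma 4(a,b) shows that only the decoupled coordinates of cells labelled $(j,B)$ can have a non-negative exponent. The maximum over all blocks is positive on the union of their dilates, zero on its boundary and negative elsewhere. This agrees with $U_B^j$.

If $\alpha_+\le\alpha<2M\alpha_+$, then $\alpha$ lies in one of these dilates, so $\gamma>0$. For larger $\alpha$, the last coordinate gives $\gamma>0$. ∎

**Comments on the Proof.** The inequality $|\mathcal I|\ge W\phi$ says that the unstable interval is arbitrarily long compared with the fraction of the data used to create it. This lets all cells use disjoint samples and keeps the number of outputs at three.

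We do not estimate $N$ or $P$, which are very large. The exponents of the cells are small, so the theorem concerns long-time behaviour. Nothing is asserted about stability for $B>M$. Some such restriction is unavoidable, since at $B=N$ twins have the same dynamics.

## 6. Extension to Single-Output Regression

For ordinary linear regression, the answer depends on whether one knows which batch produced which spectrum. Rule (1) uses only the information in part (ii) below.

**Theorem 5.**

*(i) Suppose that two least squares problems with one output have the same $N$ and $P$, and that $H_S$ and $H'_S$ have the same eigenvalues for every non-empty $S$. Then $H_i'=QH_iQ^T$ for a single orthogonal matrix $Q$. In particular, their exponents agree.*

*(ii) Any diagrams $U^1,\dots,U^J$ of length $M$ are realised by least squares problems with one output that share $N$, $P$, $\lambda_1(H_{emp})$, $\sigma^2$ and, for every $B\le M$, the joint law of the ordered eigenvalues of the batch Hessian.*

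**Proof.** (i) Write $H_i=x_ix_i^T$ and $H_i'=x_i'x_i'^T$, with Gram matrices $G$ and $G'$. The non-zero eigenvalues of $|S|H_S$ are those of the principal submatrix $G_S$. So $G$ and $G'$ have equal corresponding principal minors.

Real symmetric matrices with this property satisfy $G'=\Delta G\Delta$ for a diagonal sign matrix $\Delta$ (Engel and Schneider, 1980). We recall the reason. Minors of orders one and two determine the diagonal and the moduli of all entries. In the graph of non-zero off-diagonal entries, the minor on a chordless cycle then determines the product of the entries along that cycle. Chordless cycles generate the cycle space, so the signs $G'_{ij}/G_{ij}$ have the form $\Delta_i\Delta_j$.

It follows that $x_i'=\pm Qx_i$ for an orthogonal $Q$.

(ii) Assume $M\ge3$ and repeat the proof of Theorem 3 with a different switch. For a given cell, let $h^{(0)}$ be its scalar problem. Let $h^{(1)},\dots,h^{(M+1)}$ be the equally rescaled problems from Lemma 4(c).

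The "on" state consists of $\binom{M+1}k$ copies of $h^{(k)}$ for each even $k$. The "off" state uses odd $k$ instead. Every copy has its own coordinate and its own non-zero samples. For every polynomial $F$ of degree at most $M$,

$$
\sum_{k\text{ even}}\binom{M+1}kF(k)=\sum_{k\text{ odd}}\binom{M+1}kF(k). \tag{3}
$$

Thus both states have $2^M$ coordinates and the same number of non-zero samples, at most $2^M(M+2)\phi N$. Increasing $W$ makes the fraction of samples used by all cells as small as we wish. Only the "on" state contains $h^{(0)}$, so the diagrams are realised as before.

Curvatures in cells are at most $10M/\alpha_-$. For large $W$, the largest eigenvalue of $H_{emp}$ therefore belongs to the last coordinate, and it is the same in all the problems.

It remains to compare the batch spectra. Each sample is non-zero on exactly one coordinate. For a coordinate $e$, let $n_e(b,s)$ count the $b$-subsets of its samples whose curvatures sum to $s$. With formal variables $t$ and $y_s$, put

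$$
F_e=1+\sum_{b\ge1}t^b\sum_sn_e(b,s)\,y_s .
$$

The coefficient of $t^B$ in $\prod_eF_e$ enumerates the batches of size $B$ according to the multiset of non-zero eigenvalues of $BH_S$.

For a copy of $h^{(k)}$, the coefficient of $t^b$ in $F_e$ is a polynomial in $k$ of degree at most $b$. The same is then true of the formal logarithm $\log F_e$. By (3), switching a cell leaves $\sum_e\log F_e$ unchanged modulo $t^{M+1}$. The laws of the spectra therefore agree for $B\le M$.

Finally, the laws at $B=1$ and $B=2$ determine $\sigma^2$, because

$$
\mathbb E\operatorname{Tr}H_S^2=\operatorname{Tr}H_{emp}^2+\epsilon_BP^2\sigma^2,\qquad \epsilon_B:=\frac{N-B}{B(N-1)}. \qquad ∎
$$

## 7. Extension to Mean-Square Stability

Let $\alpha_{ms}(B)$ be the supremum of the learning rates for which $\mathbb E\|w_t\|^2\to0$ from every initial point. In this section sample Hessians may be indefinite, as they are in the semicircular model.

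**Theorem 6.** *Let $N\ge3$. Any twins with $N$ samples and $H_{emp}=\lambda I$, $\lambda>0$, satisfy*

$$\alpha'_{ms}(B)\le(N-1)\,\alpha_{ms}(B)\quad\text{for all }B\le N.$$

*For every $\varepsilon>0$, there are such twins with $\alpha'_{ms}(B)\ge(N-1-\varepsilon)\,\alpha_{ms}(B)$ for all $B<N$.*

**Proof.** Write $H_i=\lambda I+Z_i$, so that $\sum_iZ_i=0$. The second moment of the iterates evolves by

$$
\Sigma\mapsto(1-\alpha\lambda)^2\Sigma+\alpha^2\epsilon_B\Phi(\Sigma),\qquad \Phi(\Sigma)=\frac1N\sum_iZ_i\Sigma Z_i .
$$

The map $\Phi$ is self-adjoint, with norm $\omega=\|N^{-1}\sum_iZ_i\otimes Z_i\|$. A positive map on complex matrices has its spectral radius as an eigenvalue, with a positive semi-definite eigenvector (Evans and Høegh-Krohn, 1978). Taking the real part gives a real such eigenvector of $\Phi$. Stability is therefore equivalent to $(1-\alpha\lambda)^2+\alpha^2\epsilon_B\omega<1$, and

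$$
\alpha_{ms}(B)=\frac{2}{\lambda+\epsilon_B\,\omega/\lambda}. \tag{4}
$$

This has the form of (1). The question is how well the spectra determine $\omega$.

*Upper bound.* Twins share the number $\mu=\max_{|\zeta|=1}\|\sum_i\zeta_iZ_i\|^2$. By Cauchy–Schwarz, some unit vector $v$ has $\sum_i(v^TZ_iv)^2\ge\mu$. Testing on $v\otimes v$ gives $N\omega\ge\mu$.

The sum $\sum_iZ_i\otimes Z_i$ is unchanged by an orthogonal change of basis in the index space $\mathbb R^N$. In a basis containing the normalised all-ones vector, one term vanishes and each other term has norm at most $\mu$. Hence

$$\mu\le N\omega\le(N-1)\mu,$$

and (4) gives the first claim.

*Construction.* Put $d=N-1$. Let $v_1,\dots,v_N\in\mathbb R^d$ be the unit vertices of a regular simplex, so that $\sum_iv_i=0$ and $N^{-1}\sum_iv_iv_i^T=I/d$.

Let $V_k\subset L^2(\mathbb S^{d-1})$ be the space of real polynomials of degree at most $k$. Let $Y(v)$ be the compression to $V_k$ of multiplication by $\vartheta\mapsto\langle v,\vartheta\rangle$. The orthogonal group preserves $V_k$, so $Y(v)$ is similar to $|v|Y(e_1)$. In particular, its spectrum is symmetric about zero. Since polynomials are dense, $r_k:=\|Y(e_1)\|\to1$.

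Take real symmetric anticommuting involutions $\Gamma_1,\dots,\Gamma_d$, for example

$$\Gamma_l=C(e_1)^{\otimes(l-1)}\otimes C(e_2)\otimes I_2^{\otimes(d-l)}.$$

Then $\Gamma(v)=\sum_l\langle v,e_l\rangle\Gamma_l$ satisfies $\Gamma(v)^2=|v|^2I$. Thus $Y(e_1)\otimes\Gamma(v)$ and $Y(v)\otimes I$ have equal spectra for every $v$. Both are linear in $v$, so

$$Z_i=Y(e_1)\otimes\Gamma(v_i),\qquad Z_i'=Y(v_i)\otimes I$$

define twins.

If $y$ is a top eigenvector of $Y(e_1)$, then $\Phi(yy^T\otimes I)=r_k^2\,yy^T\otimes I$, so $\omega\ge r_k^2$. On the other hand, $N^{-1}\sum_iY(v_i)\otimes Y(v_i)$ is a compression of multiplication by $\langle\vartheta,\vartheta'\rangle/d$, so $\omega'\le1/d$. By (4),

$$
\frac{\alpha'_{ms}(B)}{\alpha_{ms}(B)}\ge\frac{\lambda^2+\epsilon_Br_k^2}{\lambda^2+\epsilon_B/d}.
$$

For each $B<N$, the right side tends to $d$ as $k\to\infty$ and $\lambda\to0$. ∎

## 8. Conclusion

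On any finite range of batch sizes, the almost-sure maximal learning rate of SGD for least squares can be any positive function. With three outputs, any finite collection of such functions is compatible with one empirical Hessian and one table of batch spectra. A spectral scaling rule must therefore rest on assumptions beyond smoothness and convexity, such as the isotropy of a Wigner model.

We leave open whether Theorem 3 holds with two outputs or with a bounded number of parameters. We also do not know whether, for convex samples, the spectra determine the mean-square threshold up to a constant factor.

## Appendix A. Proof of the Central Lemma

We first work with independent samples that are non-zero with small probability, and pass to a finite data set at the end. There are three ingredients.

- Single samples are tuned so that their contribution to the exponent has a maximum of zero at $\eta=1$.
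- Curvatures near $1/2$ and $1/3$ control the contributions of pairs and triples. This produces a concave quadratic in $B$ that is positive only at $B_0$.
- In both matrix problems, a product of four updates vanishes at $\eta=1$. This removes the instability.

### A.1 Background

Put $\ell_h(\eta)=\log|1-\eta h|$. For $h>0$, this function is strictly concave on each side of its singularity $1/h$. For $h\neq1$, we have $\ell_h'(1)=h/(h-1)$.

For a finitely supported measure $\nu$ on $(0,\infty)$ with total mass $|\nu|$, define

$$
u_k(\eta)=\int\ell_h(\eta)\,\big(\nu-|\nu|\delta_0\big)^{*k}(dh).
$$

Suppose that the curvatures in a batch are independent with law $(1-p|\nu|)\delta_0+p\nu$, and let $h(S)$ be their sum. By the binomial theorem, the scalar exponent is

$$
g_B(\eta)=\mathbb E\,\ell_{h(S)}(\eta)=\sum_{k=1}^B\binom Bkp^ku_k(\eta). \tag{5}
$$

The last expression is valid whenever $1/\eta$ is not a sum of at most $B$ atoms of $\nu$, with repetition allowed. Near singularities we use the following fact instead, with the convention $0\cdot(-\infty)=0$.

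**Lemma 7.** *Let $F_1,\dots,F_q$ be continuous functions, with values in $[-\infty,\infty)$, of a parameter and a point of a compact set. Suppose that $\sum_i\pi_iF_i<0$ on the whole compact set, for given weights $\pi_i\ge0$ and a given parameter. Then the same holds for all nearby parameters and all nearby non-negative weights.*

**Proof.** The sum is jointly upper semicontinuous in the weights, the parameter and the point. The set where it is negative is therefore open, and compactness gives the claim. ∎

### A.2 Proof of Lemma 4

**Step 1: five curvatures.** Consider

$$
\nu=c^{-1}\delta_c+x\delta_4+y\delta_5+m\delta_a+m\delta_b ,
$$

where $c$ and $m$ are small, $a$ is near $1/2$ and $b$ is near $1/3$. Given a further parameter $\theta$, define $x$ and $y$ by the conditions $u_1(1)=\theta$ and $u_1'(1)=0$. Explicitly,

$$
\begin{aligned}
x\log3+y\log4&=\theta-c^{-1}\log(1-c)-m\log\big((1-a)(1-b)\big),\\
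\tfrac43x+\tfrac54y&=\frac1{1-c}+\frac{ma}{1-a}+\frac{mb}{1-b}.
\end{aligned}
$$

Both right sides tend to $1$ as $c,m,\theta\to0$. Since $\log3<4/3$ and $\log4>5/4$, the system is invertible and its limiting solution is positive. That solution satisfies $x+y\le4/5$. We take $\theta=0$ until Step 3.

By definition,

$$
u_2(1)=\iint\log\frac{|1-h-h'|}{|1-h|\,|1-h'|}\,\nu(dh)\,\nu(dh').
$$

Set $m=0$ and let $c\to0$. The limiting contributions are as follows.

- The pair $(c,c)$ contributes $\lim c^{-2}\log\big(1-c^2/(1-c)^2\big)=-1$.
- The pairs with exactly one entry equal to $c$ contribute $2(\frac43x+\frac54y)=2$.
- The pairs from $\{4,5\}$ contribute at least $-(4/5)^2\log(16/9)>-1/2$.

We can therefore fix $c<\min\big(\frac1{12M},\frac1{2R}\big)$ such that $x$, $y$ and $u_2(1)$ are positive at $m=0$. At $m=0$, the function $u_1$ is strictly concave on $(1/4,R]$ and has $u_1(1)=u_1'(1)=0$. It is thus negative on $[3/2,R]$.

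At $(a,b)=(1/2,1/3)$, the only sums of at most $M$ atoms that equal $1$ are $a+a$ and $b+b+b$. Indeed, sums of halves and thirds lie in $\frac16\mathbb Z$, whereas $Mc<1/6$. Fix $\rho\in(0,1/12)$ such that all the other sums stay bounded away from $1$ on the rectangle

$$\mathcal R=[\tfrac12-\rho,\tfrac12]\times[\tfrac13-\rho,\tfrac13].$$

By continuity and Lemma 7, we can fix $m>0$ so small that, for all $(a,b)\in\mathcal R$:

- $x,y>0$;
- $u_1<0$ on $[3/2,R]$;
- $u_2(1)>0$ if $a=1/2-\rho$.

The function $u_1$ remains strictly concave on $(1/4,2)$. It is negative on $(0,2/5]$, because all atoms are at most $5$. Hence

$$
u_1(1)=0,\qquad u_1<0\ \text{ on }(0,R]\setminus\{1\}. \tag{6}
$$

**Step 2: pairs and triples.** Take $b\in[1/3-\rho,1/3)$. The function $a\mapsto u_2(1)$ is real analytic on $[1/2-\rho,1/2)$ and positive at the left endpoint. Uniformly in $a$ and $b$,

$$u_2(1)=m^2\log(1-2a)+O(1).$$

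It therefore has an isolated zero at which it changes sign. Let $a$ be such a zero. The same estimate bounds $1-2a$ below, independently of $b$.

Set

$$\kappa=-\tfrac12u_1''(1),\qquad\beta=u_2'(1),\qquad K=-u_3(1).$$

Then $\kappa\ge c/2$, and $\kappa$, $\beta$ and $|\nu|$ are bounded independently of $b$. In contrast,

$$K=-m^3\log(1-3b)+O(1)\to\infty\quad\text{as }b\uparrow1/3.$$

Fix $b$, and with it $a$ and $\nu$, such that

$$
D:=\frac K6-\frac{\beta^2}{16\kappa}>0,\qquad\sqrt{D/\kappa}>2W|\nu|. \tag{7}
$$

**Step 3: isolating one batch size.** Put $s_B=\beta(B-1)/(4\kappa)$. For constants $\xi_1,\xi_2$, define

$$
Q_B(s)=\xi_1-\kappa s^2+\frac{B-1}2(\xi_2+\beta s)-\frac K6(B-1)(B-2).
$$

Completing the square in $s$ leaves a quadratic in $B$ with leading coefficient $-D$. Its other two coefficients are controlled freely by $\xi_1$ and $\xi_2$. Choose them so that

$$
Q_B(s)=D\Big(\tfrac14-(B-B_0)^2\Big)-\kappa(s-s_B)^2. \tag{8}
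$$

For small $p>0$, take $\theta=\xi_1p^2$. The sign change in Step 2 and the intermediate value theorem give $a_p\to a$ such that the resulting measure $\nu_p$ satisfies

$$u_1(1)=\xi_1p^2,\qquad u_1'(1)=0,\qquad u_2(1)=\xi_2p.$$

The atoms and weights of $\nu_p$ converge to those of $\nu$. From now on, $g_B$ is formed from $\nu_p$.

Choose $E=[1-r,1+r]\subset(1/2,2)$ so short that it contains no reciprocal of a sum of at most $M$ atoms of $\nu$. For $k\le M$, the functions $u_k$ of $\nu_p$ then converge on $E$, with all derivatives, to those of $\nu$. After shrinking $r$, we also have $u_1''\le-\kappa$ on $E$ for all small $p$.

Taylor expansion in (5) now gives

$$
\frac{g_B(1+ps)}{Bp^3}\to Q_B(s)\quad\text{uniformly for bounded }s,
$$

and

$$
\frac{g_B(1+ps)}{Bp^3}\le-\frac\kappa2s^2+O(1+|s|)\quad\text{uniformly for }|ps|\le r .
$$

The second bound is negative outside a fixed bounded range of $s$. Together with (8), this shows that for all small $p$:

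- $g_B<0$ on $E$ for every $B\le M$ other than $B_0$;
- $g_{B_0}$, which is strictly concave on $E$, has exactly two zeros $\eta_-<\eta_+$ in the interior of $E$, and

$$
\log(\eta_+/\eta_-)=(1+o(1))\,p\sqrt{D/\kappa}. \tag{9}
$$

**Step 4: the remaining learning rates.** Let $\eta_0=1/(7M)$. In this step and the next, $u_1$ refers to the limiting measure $\nu$.

The function $g_B/(Bp)$ is a finite non-negative combination of functions $\ell_h$, one for each non-empty multiset of at most $B$ atoms. As $p\to0$, the weights of the singletons tend to their $\nu$-weights, and all other weights tend to zero. By (6) and Lemma 7, for small $p$ and all $B\le M$,

$$g_B<0\quad\text{on }[\eta_0,R]\setminus\operatorname{int}E.$$

Now replace $\nu_p$ by $\nu_p+kc^{-1}\delta_c$, where $1\le k\le M+1$. The limiting combination becomes $u_1+kc^{-1}\ell_c$. This is negative on all of $[\eta_0,R]$, since $cR<1$. For small $p$, the corresponding exponents are therefore negative on that whole interval.

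**Step 5: the matrix problems.** Take weight $\delta<x$ from the atom $4$ and divide it equally among four *marked* types, with $h=4$ and $z=\pm3e_1,\pm3e_2$. All other types have $z=0$. The scalar problem is unaffected.

Let $Z$ stand for either $C$ or $A$. A batch whose only non-zero sample is marked has the update matrix

$$T_z(\eta)=(1-4\eta)I-\eta Z(z).$$

At $\eta=1$, we have $T_{-3e_l}T_{3e_l}=9\big(I-Z(e_l)^2\big)$. For $Z=C$, this is zero. For $Z=A$, it equals $9\operatorname{diag}(0,0,1)$ when $l=1$ and $9\operatorname{diag}(0,1,0)$ when $l=2$. In either case, some product of four updates vanishes.

For four independent uniform marks, define

$$
\Lambda(\eta)=\tfrac14\,\mathbb E\log\|T_{z^{(4)}}T_{z^{(3)}}T_{z^{(2)}}T_{z^{(1)}}\|.
$$

This function is continuous with values in $[-\infty,\infty)$, and $\Lambda(1)=-\infty$. Let $v$ be obtained from $u_1$ by replacing the term $x\ell_4$ with $(x-\delta)\ell_4+\delta\Lambda$.

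There is an open neighbourhood of $1$, independent of $\delta$, on which $\Lambda<\ell_4$. There $v<0$ for every $\delta\in(0,x)$. On the rest of $[\eta_0,R]$, (6) and Lemma 7 give $v<0$ for small $\delta$. Fix a $\delta$ that works for both choices of $Z$.

Call a batch marked if it contains a marked sample, and let $q$ be the probability of this event. Unmarked batches act by scalar matrices, which factor out of the product. Group the remaining factors in fours. Submultiplicativity of the norm and the strong law of large numbers give

$$
\gamma\le\mathbb E\big[\ell_{h(S)}(\eta);\,S\text{ unmarked}\big]+\frac q4\,\mathbb E\log\|T^{(4)}T^{(3)}T^{(2)}T^{(1)}\| , \tag{10}
$$

where the $T^{(i)}$ are independent update matrices conditioned on the batch being marked. This bound holds for any batch law with $q>0$.

Divide the right side by $Bp$ and discard the term $\ell_0=0$. The result is a finite non-negative combination of the kind in Lemma 7. As $p\to0$, we have $q/(Bp)\to\delta$, and a marked batch contains just one non-zero sample with probability tending to one. The weights therefore tend to those of $v$.

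Hence, for small $p$, the right side of (10) is negative on $[\eta_0,R]$ for all $B\le M$.

**Step 6: a finite data set.** Put $\phi=p|\nu_p|$. By (7) and (9), we can fix $p$ so small that Steps 3–5 apply and

$$(M+2)\phi<1,\qquad W\phi<\log(\eta_+/\eta_-)<1/W.$$

For each type of weight $\pi$, take $\lfloor Np\pi\rfloor$ samples. Set all remaining samples to zero, and let $n=\lfloor Np/c\rfloor$. At most $\phi N$ samples are non-zero, and $n\le\phi N$. The four marked types have equal counts, so $\sum_iz_i=0$.

As $N\to\infty$, the law of the types in a uniform $B$-subset tends to the independent law used above. The same holds for the modified problems in (c). By Lemma 7, every negativity statement on a compact set in Steps 3–5 remains true for large $N$.

On $E$, the scalar exponent at $B_0$ is still strictly concave and converges uniformly to $g_{B_0}$. It therefore has exactly two zeros there, which converge to $\eta_-$ and $\eta_+$. Let $\mathcal I$ be the open interval between them. For large $N$, it satisfies $W\phi\le|\mathcal I|\le1/W$. This proves (a)–(c) for $\eta_0\le\eta\le R$.

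Finally, let $0<\eta<\eta_0$. In all the problems considered, every sample Hessian lies between $0$ and $7I$, so every update has norm at most one. A batch containing a sample of curvature $c$ has an update of norm at most $1-\eta c$. Such batches have positive probability, so all the exponents are negative. ∎
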